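# THE COLUMN GENERATION BOUND FOR ROUTING WITH TIME WINDOWS HAS AN UNBOUNDED GAP IN THE EUCLIDEAN PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact methods for routing with time windows rely on a set partitioning relaxation whose columns are produced by a shortest path algorithm. This article shows that no function of the value of this relaxation bounds the number of vehicles required, even in the Euclidean plane and with elementary routes only.

For each fixed $\varepsilon>0$, there are instances with $n$ tasks, $n$ arbitrarily large, in which the relaxation uses at most $1+\varepsilon$ vehicles while every solution uses $\Omega(\sqrt{\log\log n})$. The gap is of at least the same order for total distance. The instances have one depot, no capacities, unit service durations and polynomially bounded data. Their windows have widely different widths. The gap in fleet size remains unbounded after adding all cuts on a fixed number of tasks.

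## RÉSUMÉ

Nous montrons qu'aucune fonction de la borne obtenue par génération de colonnes ne majore le nombre de véhicules requis dans un problème de tournées avec fenêtres de temps, même dans le plan euclidien. Pour tout $\varepsilon>0$ fixé, il existe des problèmes arbitrairement grands à $n$ tâches, aux fenêtres de largeurs très différentes, dont la relaxation utilise au plus $1+\varepsilon$ véhicule alors que toute solution en exige $\Omega(\sqrt{\log\log n})$.

---

Desrochers and Soumis [10] developed their labelling algorithm for the shortest path problem with time windows (SPPTW) to supply routes to the column generation method of [11]. Their algorithm allows a path to visit a task more than once. Much later work has strengthened the resulting lower bound, first by excluding such paths and then by adding cuts. The method succeeds because the bound is usually very close to the optimum.

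It is natural to ask whether this closeness can be guaranteed, at least up to a constant factor, when travel times are Euclidean as in the test problems of [10]. A much weaker hope is that a problem served by two fractional vehicles can always be served by some fixed number of real ones.

We show that both statements are false. The bound can be at most $1+\varepsilon$ while $\Omega(\sqrt{\log\log n}/\ln(1+1/\varepsilon))$ vehicles are needed (Theorem 4). The value $1+\varepsilon$ cannot be replaced by 1, since a fractional solution of value 1 uses only routes that visit every task.

The proof starts from a periodic set of points which is cheap to cover by straight lines fractionally and expensive to cover integrally. Copies of this set are placed at many scales, with wider windows at finer scales, so that the same fractional lines serve all of them. Short routes are nearly straight at one of these scales, and there they must pay the integral price.

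## 1. THE PROBLEM

A depot $0$ and tasks $1,\dots,n$ are points of the plane, with Euclidean distances $e_{ij}$. Task $i$ has a service duration $\sigma_i>0$ and a window $[a_i,b_i]$. Arc $(i,j)$ has duration $d_{ij}=\sigma_i+e_{ij}$, where $\sigma_0=0$.

A *route* leaves the depot at time 0, visits distinct tasks, and returns by time $H$. It must admit starting times $T_i\in[a_i,b_i]$ with $T_j\ge T_i+d_{ij}$ along its arcs. Waiting is thus allowed. By the triangle inequality, deleting tasks from a route gives a route which is no longer.

The cost $c_r$ of route $r$ is $\alpha+\beta\cdot\text{length}(r)$, with $\alpha,\beta\ge0$. The case $(\alpha,\beta)=(1,0)$ is the *fleet size* objective, and $(0,1)$ is total distance. The number of vehicles is not limited. The relaxation is

$$z_{LP}=\min\Big\{\sum_r c_r\lambda_r\ :\ \sum_{r\ni i}\lambda_r=1\ \ (i=1,\dots,n),\ \ \lambda\ge0\Big\},\tag{1}$$

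and $z_{IP}$ is the minimum over integer $\lambda$.

Generating columns with the SPPTW also admits paths with repeated tasks, the coefficient of a task being its number of visits. This gives a value $z_{SP}\le z_{LP}$. A lower bound on $z_{IP}/z_{LP}$ therefore applies to $z_{SP}$ and to every intermediate relaxation.

## 2. LITERATURE REVIEW

### 2.1 The quality of the bound

The method of Desrosiers, Soumis and Desrochers [11] was extended to capacities by Desrochers, Desrosiers and Solomon [9]. Feillet et al. [13] generate elementary routes only, and Jepsen et al. [16] add subset-row cuts. Bramel and Simchi-Levi [6] prove that the relative gap tends to zero when more and more customers are drawn from a fixed distribution.

In the worst case, the greedy set covering algorithm gives $z_{IP}\le(1+\ln n)z_{LP}$. When the only constraint is a common limit on route length, Friggstad and Swamy [14] prove $z_{IP}=O(z_{LP}^2)$ for fleet size in any symmetric metric. Our result shows that no inequality of this kind extends to time windows. For the related inventory routing problem, in which demands are assigned to days, Bosman and Olver [5] obtain a doubly logarithmic approximation factor by rounding. A recent preprint [3] proves that orienteering with time windows has no constant factor approximation on ultrametrics unless P = NP. That result concerns finding one good route, not the gap of (1).

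We know of no published proof that the gap is unbounded in the plane, or that $z_{IP}$ can be unbounded in a metric while $z_{LP}$ stays bounded.

### 2.2 The origin of the tools

Section 3 is a periodic relative of the lower bounds on $\varepsilon$-nets for lines due to Alon [1] and to Balogh and Solymosi [4]. The latter use a random subset of a grid. Our proof uses the minimax form of the dense model argument, due to Gowers [15] and Reingold et al. [19]. Reducing the number of test functions by sampling is in the spirit of Conlon and Gowers [8].

The principle that a short curve is nearly straight at most scales goes back to Jones [17]. Alon and Azar [2] accumulate small planar detours over many scales for on-line Steiner trees. Chuzhoy et al. [7] stack covering problems in levels to obtain doubly logarithmic hardness in network design.

We prove the versions of these ideas that we need. We use the minimax theorem, Dilworth's theorem [12], and McDiarmid's inequality [18]: if $F$ is a function of independent variables and changing the $i$-th changes $F$ by at most $c_i$, then

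$$\Pr[F\ge \mathbb E F+t]\le\exp\Big(-2t^2\Big/\sum_i c_i^2\Big),\tag{2}$$

and likewise for the lower tail. For an average of $m$ independent terms in $[0,A]$, the bound is $\exp(-2mt^2/A^2)$.

## 3. A PERIODIC ARRANGEMENT OF LINES

### 3.1 Tracks and cells

Throughout, $k$ is an integer larger than a suitable absolute constant, and

$$M=4k,\quad R=8^k,\quad N=R^{29k},\quad P=MN,\quad Q=P+1,\quad K=MP/R .$$

Note that $K<Q=2^{O(k^2)}$.

**Definition 1.** Let $V=\{0,\dots,M-1\}\times\{0,\dots,P-1\}$. The *track* $(s,b)\in V$, of slope $s$, is the set of $(x,y)\in\mathbb Z^2$ with $y\equiv sx+b \pmod P$. A *cell* is a set

$$\{iN,\dots,(i+1)N-1\}\times\{i'P,\dots,(i'+1)P-1\},\qquad i,i'\in\mathbb Z.$$

For $B\subseteq V$, let $X(B)$ be the set of points lying on at least $k$ tracks of $B$.

Each point $z\in\mathbb Z^2$ lies on exactly one track $\ell_s(z)$ of each slope $s$. Tracks are invariant under translation by $P$ in either coordinate, so only $M$ cells need be considered. Within a cell:

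1. Each track has exactly $N$ points. They lie on at most two straight lines having the slope $s$ of the track, since $y-sx$ varies by less than $2P$.
2. Two distinct tracks have at most one common point, since $|(s-s')(x-x')|<P$.

**Theorem 1.** There is a set $B\subseteq V$ with $3K/4\le|B|\le5K/4$ such that, in every cell, more than $K/4$ straight lines are needed to cover the points of $X(B)$. The lines may have any directions.

The proof occupies the rest of this section.

### 3.2 A small family of test functions

Fix a cell. For functions on $V$, let $\langle f,g\rangle$ be the average of $fg$ over $V$. Put

$$\Lambda(f_1,\dots,f_k)=\mathbb E\prod_{i=1}^k f_i(\ell_{s_i}(z)),$$

where $z$ is uniform in the cell and $(s_1,\dots,s_k)$ is a uniform sequence of distinct slopes. This form is symmetric. By property 1,

$$\Lambda(f_1,\dots,f_k)=\langle f_1,D(f_2,\dots,f_k)\rangle,\qquad D(f_2,\dots,f_k)(\ell)=\frac1N\sum_{z}\mathbb E\prod_{i=2}^kf_i(\ell_{s_i}(z)).\tag{3}$$

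Here $z$ runs over the points of $\ell$ in the cell, and $s_2,\dots,s_k$ are distinct slopes other than that of $\ell$. By property 2, *the $N$ terms of this sum involve disjoint sets of tracks.*

Let $\Phi$ be the convex hull of those functions $D(f_2,\dots,f_k)$ for which every $f_i$, and $D(f_2,\dots,f_k)$ itself, takes values in $[0,R]$. This set is compact.

**Lemma 1.** There is a set $\Phi'$ of at most $\exp(|V|/R^7)$ non-negative functions such that each $\varphi\in\Phi$ is uniformly within $2/R$ of a member of $\Phi'$.

**Proof.** Put $m=R^5$ and $Y=R^{14}$. Write $\varphi$ as a convex combination and draw $m$ of its terms independently according to their weights. At a given track, their average differs from $\varphi$ by more than $1/R$ with probability at most $2e^{-2R}$. Since $|V|=2^{O(k^2)}$, some draw is within $1/R$ of $\varphi$ everywhere. Fix such a draw.

The $m$ terms have $m(k-1)$ arguments $f$ in all. Independently for each argument and each track $\ell$, replace $f(\ell)$ by $Y$ with probability $f(\ell)/Y$, and by 0 otherwise. Each new value $D(\cdots)(\ell)$ has the old one as its expectation. It is an average of $N$ independent terms in $[0,Y^k]$, so it moves by more than $1/R$ with probability at most

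$$2\exp(-2N/(R^2Y^{2k}))=2\exp(-2R^{k-2}).$$

The expected total number of non-zero entries in the arguments is at most $mk|V|R/Y=k|V|/R^8$.

By Markov's inequality and a union bound, some outcome has at most $2k|V|/R^8$ non-zero entries and moves none of the $m|V|$ values by more than $1/R$. Let $\Phi'$ consist of the averages given by all $\{0,Y\}$-valued arguments with this few non-zero entries. Then

$$|\Phi'|\le(mk|V|+1)^{2k|V|/R^8}\le\exp(|V|/R^7).\qquad\square$$

### 3.3 The choice of the tracks

For $B\subseteq V$, let $\nu$ be equal to $R$ on $B$ and to 0 elsewhere. For a straight line $L$ and a point $z$ of the cell, put

$$\omega_L(z)=\mathbb E\Big[\mathbf 1(\text{no } s_i \text{ is the slope of } L)\prod_{i=1}^k\nu(\ell_{s_i}(z))\Big],$$

the average being over sequences of $k$ distinct slopes. Write $t_+=\max(t,0)$.

**Lemma 2.** There is a set $B$ such that, for every cell:

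(a) $3/4\le\langle\nu,1\rangle\le5/4$;

(b) $D(1+\nu,\dots,1+\nu)\le R$ everywhere;

(c) $\langle\nu,(\theta-\varphi)_+\rangle\le\langle1,(\theta-\varphi)_+\rangle+8/R$ for all $\varphi\in\Phi$ and $\theta\in[0,R]$;

(d) if a straight line $L$ contains at least two points of the cell, the sum of $\omega_L(z)$ over its points in the cell is at most $2P$.

**Proof.** Put each track in $B$ independently with probability $1/R$. The values of $\nu$ are then independent with mean 1. We apply (2) in one cell.

(a) The probability of failure is at most $2\exp(-|V|/(8R^2))$.

(b) Each of the $|V|$ values has mean $2^{k-1}\le R-1$ and is an average of $N$ independent terms in $[0,R^{14k}]$. The probability of failure is at most $|V|\exp(-2R^k)$.

(c) First take $\psi=(\theta-\varphi)_+$ with $\varphi\in\Phi'$ and $\theta$ a multiple of $1/R$ in $[0,R]$. The terms of $\langle\nu,\psi\rangle$ lie in $[0,R^2]$. Hence $\langle\nu,\psi\rangle\le\langle1,\psi\rangle+1/R$ for all such $\psi$, except with probability at most

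$$(R^2+1)\exp(|V|/R^7-2|V|/R^6).$$

Every function occurring in (c) is uniformly within $3/R$ of such a $\psi$. Given (a), the total error is at most $1/R+(5/4+1)\cdot3/R<8/R$.

(d) The line has at most $P$ points in the cell, so the sum has mean at most $P$. A track with the slope of $L$ does not affect the sum. By property 1, any other track affects at most two terms, each lying in $[0,R^k]$. There are at most $(NP)^2$ lines, so the probability of failure is at most $(NP)^2\exp(-N/(2R^{2k}))$.

For large $k$, these probabilities summed over the $M$ cells total less than 1. □

### 3.4 Proof of Theorem 1

Take $B$ from Lemma 2. The bounds on $|B|$ are (a). Fix a cell. We first show that

$$0\le f\le\nu\ \text{ and }\ \langle f,1\rangle\ge\tfrac12\quad\text{imply}\quad\Lambda(f,\dots,f)\ge\tfrac12\,4^{-k}.\tag{4}$$

Let $\mathcal G$ be the set of functions $g:V\to[0,1]$ with mean $1/2$. Given $\varphi\in\Phi$, let $g\in\mathcal G$ be the indicator of $|V|/2$ tracks on which $\varphi$ is smallest. Let $\theta$ be the largest value of $\varphi$ on these tracks. Then

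$$\langle g,\varphi\rangle=\theta/2-\langle1,(\theta-\varphi)_+\rangle .$$

Since $\varphi\ge\theta-(\theta-\varphi)_+$, property (c) gives

$$\langle f,\varphi\rangle\ge\theta/2-\langle\nu,(\theta-\varphi)_+\rangle\ge\langle g,\varphi\rangle-8/R .$$

Both $\mathcal G$ and $\Phi$ are compact and convex. By the minimax theorem, a single $g\in\mathcal G$ satisfies $\langle f,\varphi\rangle\ge\langle g,\varphi\rangle-8/R$ for all $\varphi\in\Phi$.

By (b), every $D(f_2,\dots,f_k)$ with $f_i\in\{f,g\}$ belongs to $\Phi$. Using (3) and symmetry, we may replace $f$ by $g$ one argument at a time:

$$\Lambda(f,\dots,f)\ge\Lambda(g,\dots,g)-8k/R .$$

Put $\bar g(z)=\sum_sg(\ell_s(z))$, which has mean $M/2$. Since $g\le1$, the sum of $\prod_ig(\ell_{s_i}(z))$ over sequences of distinct slopes is at least $(\bar g(z)-k)_+^k$. There are at most $M^k$ such sequences, so by convexity

$$\Lambda(g,\dots,g)\ge(1/2-k/M)^k=4^{-k}.$$

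As $8k/R\le\frac124^{-k}$, this proves (4).

Now suppose that at most $K/4$ straight lines cover $X(B)$ in the cell. We may assume that each contains two points of the cell: a line containing none is discarded, and a line containing one is made vertical.

If a line of the cover has a slope in $\{0,\dots,M-1\}$, its integer points belong to one track of that slope. Remove these tracks from $B$. At least $K/2$ tracks remain. Let $f$ be $R$ on the remaining tracks and 0 elsewhere, so that (4) applies.

Let $\omega(z)$ be the average of $\prod_if(\ell_{s_i}(z))$ over sequences of distinct slopes. If $\omega(z)>0$, then $z\in X(B)$, so $z$ lies on a line $L$ of the cover. The function $f$ vanishes on the track through $z$ with the slope of $L$, if there is one. Hence $\omega(z)\le\omega_L(z)$. By (4) and (d),

$$\tfrac12\,4^{-k}NP\le\sum_z\omega(z)\le\frac K4\cdot2P=\frac{M^2NP}{2R}.$$

This says that $2^k\le16k^2$, which is false for large $k$. □

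## 4. THE INSTANCES

### 4.1 Days, periods and tasks

Fix $\varepsilon\in(0,1]$, put $c=\ln(1+1/\varepsilon)$, and assume also that $k\ge c$. Take $B$ from Theorem 1 and put

$$h=2Q^5,\qquad u=\lceil3|B|c/k\rceil,\qquad H=8uQ^h .$$

Then $u\le3|B|$ and $u\le4Kc/k$, so

$$H\le32\,cKQ^h/k.\tag{5}$$

Divide $[0,H]$ into $Q^h$ *days* of length $8u$, numbered from 0. If $t=\sum_{i=1}^ht_iQ^{i-1}$ in base $Q$, the *offset* of day $t$ is

$$o(t)=\sum_{i=1}^ht_iQ^{-i}\in[0,1).$$

A *period of level $j$* consists of $Q^j$ consecutive days, the first of which, $t_0$, is a multiple of $Q^j$. The offsets of its days are exactly

$$o(t_0)+iQ^{-j},\qquad i=0,\dots,Q^j-1.\tag{6}$$

**Definition 2.** The depot is at $(-1,1)$. For each level $j$ with $h/2<j\le h$, each period of level $j$ with first day $t_0$, and each $(x,y)\in X(B)$ with $0\le x<NQ^j$ and $0\le y<PQ^j$, there is a task at

$$(\xi,\eta)=\Big(\frac{x}{NQ^j},\ \frac{y}{PQ^j}+o(t_0)\Big).\tag{7}$$

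Its window is the period. Every service duration is $\sigma=1/(PQ^{2h+2})$.

All tasks lie in $[0,1)\times[0,2)$. The map (7) sends each cell into its own half-open square in a grid of side $Q^{-j}$. We call the set of tasks coming from one period and one cell a *block*.

Level $j$ has $Q^{h-j}$ periods with $Q^{2j}$ blocks each, hence $Q^{h+j}$ blocks. Since (7) is affine, Theorem 1 shows that more than $K/4$ lines are needed to cover a block. Each block has between 1 and $NP$ tasks, so

$$Q^{2h}\le n\le Q^{2h+2}.\tag{8}$$

In particular, the total service duration is at most 1.

### 4.2 The fractional solution

The *segments of day $t$* are

$$\{(\xi,\ s\xi/M+w):0\le\xi\le1\},$$

where $(s,b)\in B$, $w\in[-1,2)$ and $w\equiv o(t)+b/P\pmod1$. There are $3|B|$ of them. The choice $Q=P+1$ makes these segments serve all levels at once.

**Lemma 3.** Each task lies on at least $k$ segments of different slopes belonging to days in its window.

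**Proof.** Consider the task (7). Let $(s,b)$ be one of the $k$ or more tracks of $B$ through $(x,y)$. The line of slope $s/M$ through the task has intercept

$$w=\eta-\frac{s\xi}M=o(t_0)+\frac{y-sx}{PQ^j}\in(-1,2).$$

Since $Q\equiv1\pmod P$, we have $y-sx\equiv b\equiv bQ^j\pmod P$. Therefore $w\in o(t_0)+b/P+Q^{-j}\mathbb Z$. By (6), $w\equiv o(t)+b/P\pmod 1$ for a day $t$ of the period. □

**Theorem 2.** There is a random route, possibly empty, which contains each task with probability exactly $1/(1+\varepsilon)$. Consequently $z_{LP}\le(1+\varepsilon)(\alpha+\beta H)$.

**Proof.** Independently for each day, choose $u$ of its $3|B|$ segments uniformly without replacement. For each chosen segment, the vehicle drives from the depot to its left end, follows it, and returns. On the segment it serves every task not yet served whose window contains the day.

Each trip has length at most $\sqrt5+\sqrt2+\sqrt8<7$. The work of a day thus takes at most $7u+1\le8u$ units of time, and the tasks served form a route.

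Any $a$ given segments of one day are all missed with probability at most $(1-u/(3|B|))^a\le(1-c/k)^a$. By Lemma 3 and the independence of the days, a task is missed with probability at most

$$(1-c/k)^k\le e^{-c}=\varepsilon/(1+\varepsilon).$$

Deleting each served task with a suitable probability makes its probability of being served exactly $1/(1+\varepsilon)$. Finally, let $\lambda_r$ be $1+\varepsilon$ times the probability of route $r$. This is feasible in (1), and each route has length at most $H$. □

### 4.3 The length of an integer solution

**Theorem 3.** Any set of routes serving all the tasks has total length greater than $KQ^h/64$.

**Proof.** Suppose that $v$ non-empty routes serve all tasks, with total length

$$\Gamma\le KQ^h/64\le Q^{h+1}/64.$$

Each route has length at least 2, so $v\le\Gamma/2$.

Parametrize the polygonal curve $\gamma$ of each route by arc length, and extend it past the depot until its length is an integer. The total length is now at most $3\Gamma/2$. A *piece of level $j$* is the restriction of one of these curves to an interval $[iQ^{-j},(i+1)Q^{-j}]$, with $i$ an integer.

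*Step 1. Choice of a level.* For $j\ge0$, let $\gamma_j$ be the piecewise linear interpolation of $\gamma$ at the multiples of $Q^{-j}$. Let $E_j$ be the sum of $\int|\gamma_j'|^2$ over the routes. Since $|\gamma_j'|\le1$, we have $E_j\le3\Gamma/2$.

For $i>j$, the value of $\gamma_j'$ on a piece of level $j$ is the mean of $\gamma_i'$ on that piece. Hence

$$E_i-E_j=\sum_{\text{routes}}\int|\gamma_i'-\gamma_j'|^2\ge0 .$$

The $Q^5$ differences $E_{j+2}-E_j$ with $h/2<j\le h$ therefore sum to at most $3\Gamma$. Fix a level $j$ in this range such that

$$E_{j+2}-E_j\le3\Gamma/Q^5\le3Q^{h-4}/64.\tag{9}$$

From now on, all pieces, periods, blocks and tasks are of level $j$. Assign each task to a piece on which it is served.

*Step 2. Straight pieces.* Call a piece *straight* if $\int|\gamma_{j+2}'-\gamma_j'|^2\le Q^{-j-4}$ over its interval, and *bent* otherwise. By (9), there are at most $3Q^{h+j}/64$ bent pieces.

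On a straight piece, the Cauchy–Schwarz inequality gives

$$|\gamma_{j+2}-\gamma_j|\le(Q^{-j}Q^{-j-4})^{1/2}=Q^{-j-2}.$$

Also $|\gamma-\gamma_{j+2}|\le Q^{-j-2}$, since both maps are 1-Lipschitz and agree at the multiples of $Q^{-j-2}$. The piece has length $Q^{-j}$ and stays within $2Q^{-j-2}$ of a line. It thus lies in a rectangle with sides $Q^{-j}$ and $4Q^{-j-2}$, and any three of its points span an area of at most $2Q^{-2j-2}$.

By (7), three non-collinear tasks of one block span an area of at least $Q^{-2j}/(2NP)$. This is larger, because $4NP<Q^2$. Hence *the tasks of one block served by one straight piece are collinear.*

*Step 3. Counting.* Say that a piece is *incident* with a block if it serves one of its tasks. We claim that any set of $m$ pieces has at most

$$4(m+vQ^{h-j})\tag{10}$$

incidences.

Along a route, the tasks are served in non-decreasing order both of piece and of period. The number of distinct pairs (piece, period) arising on a route from the given set is therefore at most the number of its pieces in the set plus $Q^{h-j}$. For a given period, a piece meets at most four squares of the grid. This proves (10).

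Since $v\le Q^{h+1}/128$ and $2j>h$, we have $vQ^{h-j}\le Q^{h+j}/128$. By (10), the bent pieces have at most

$$4\Big(\frac3{64}+\frac1{128}\Big)Q^{h+j}<\tfrac12Q^{h+j}$$

incidences. At least half of the $Q^{h+j}$ blocks are thus served by straight pieces only. By Step 2 and Theorem 1, each such block is incident with more than $K/4$ pieces. The total number of incidences therefore exceeds $KQ^{h+j}/8$.

On the other hand, there are at most $\frac32\Gamma Q^j$ pieces, and $vQ^{h-j}\le\frac12\Gamma Q^j$. By (10), the total number of incidences is at most $8\Gamma Q^j\le KQ^{h+j}/8$. This is a contradiction. □

## 5. THE SIZE OF THE GAP

**Theorem 4.** There is an absolute constant $\mu>0$ with the following property. For every $\varepsilon\in(0,1]$, there are Euclidean instances with arbitrarily large numbers $n$ of tasks such that, for all $\alpha,\beta\ge0$,

$$z_{LP}\le(1+\varepsilon)(\alpha+\beta H),\qquad z_{IP}\ge\frac{\mu\sqrt{\log\log n}}{\ln(1+1/\varepsilon)}\,(\alpha+\beta H).$$

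All service durations equal 1. The coordinates, the ends of the windows and $H$ are integers of absolute value at most $n^2$.

**Proof.** Take the instance of Definition 2. The first inequality is Theorem 2.

By Theorem 3 and (5), every integer solution has total length greater than $GH$, where $G=k/(2048c)$. A route has length at most $H$, so the solution also has more than $G$ routes. Its cost is thus at least $G(\alpha+\beta H)$. By (8), $\log\log n=O(\log Q)=O(k^2)$, which gives the second inequality.

Finally, multiply all coordinates and times by $1/\sigma=PQ^{2h+2}$. This changes neither the routes nor the ratios of their lengths to $H$. Since $N$ divides $P$, all the stated data become integers. By (5) and (8), their absolute values are at most $Q^{3h+5}\le n^2$. □

## 6. CUTS, BRANCHING AND NARROW WINDOWS

In this section the objective is fleet size. We first examine two usual ways of improving the bound, using the following property of our instances.

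**Lemma 4.** Any set of at most $n^{1/4}$ tasks can be served by one route.

**Proof.** By (8), each window contains at least $Q^{h/2+1}\ge n^{1/4}$ days. Give the tasks distinct days greedily and serve each by a round trip from the depot. □

### 6.1 Cuts on a fixed number of tasks

For a set $S$ of tasks and a non-empty $J\subseteq S$, let $y_J$ be the sum of $\lambda_r$ over the routes with $r\cap S=J$. A *$q$-task cut* is a linear inequality in the $y_J$, for some $S$ with $|S|\le q$, which is valid for all integer solutions. This includes the subset-row cuts of [16] on at most $q$ rows, and all rank-one Chvátal–Gomory cuts obtained from at most $q$ rows of (1).

**Theorem 5.** For all $q$ and $G$, there is a Euclidean instance with $z_{IP}\ge G$ in which (1) has a solution of value at most 4 satisfying every $q$-task cut.

**Proof.** For $1\le|S|\le q$, let $\Pi$ be the convex hull of the vectors $(y_J)$ describing partitions of $S$. It lies in the affine space $\mathcal E$ defined by $\sum_{J\ni i}y_J=1$ for $i\in S$. Let $y^0\in\Pi$ be the mean vector of the partition obtained by colouring the tasks independently and uniformly with three colours.

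We claim that $y^0$ is interior to $\Pi$ in $\mathcal E$. Suppose that $\sum_JF(J)y_J$ is maximized over $\Pi$ at $y^0$, and put $F(\emptyset)=0$. The sum then has the same value on every partition into at most three parts. For disjoint $J$ and $J'$, compare the partition $J,\ J',\ S\setminus(J\cup J')$ with the one merging $J$ and $J'$. This gives $F(J\cup J')=F(J)+F(J')$, so the sum is constant on $\mathcal E$. Thus no proper hyperplane of $\mathcal E$ supports $\Pi$ at $y^0$, which proves the claim.

Take the solution of Theorem 2, and split each route into three by a random colouring of this kind. Averaging gives a solution of (1) of value at most $3(1+\varepsilon)$.

Before the split, the routes missing a given task have total weight $\varepsilon$. Those containing $S$ therefore have weight between $1-q\varepsilon$ and 1, and the others have weight at most $q\varepsilon$. The new vector $y\in\mathcal E$ is thus within $q\varepsilon$ of $y^0$ in each coordinate. If $\varepsilon\le1/3$ is small enough in terms of $q$, then $y\in\Pi$ for every $S$.

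Now take $k$ so large that $z_{IP}\ge G$ and $n^{1/4}\ge q$. By Lemma 4, every partition of $S$ extends to an integer solution. Every cut on $S$ is therefore valid on $\Pi$. □

### 6.2 Branching on pairs of tasks

The rule of Ryan and Foster [20] chooses two tasks. One branch keeps the routes containing both or neither, and the other keeps the routes not containing both.

**Theorem 6.** In the instances of Theorem 4, any such branching tree in which (1) is infeasible or has value greater than $3+\varepsilon$ at every leaf has at least $2^{n^{1/4}/2}$ leaves.

**Proof.** Call a node *consistent* if some two-colouring of the tasks agrees with its decisions, "same route" being read as "same colour". The root is consistent.

Consider the pair chosen at a consistent node. If a chain of earlier decisions links the two tasks, exactly one child is consistent and no new task is involved. Otherwise both children are consistent, and we call the node a *split*. The decisions of a consistent node below $m$ splits thus involve a set $S$ of at most $2m$ tasks.

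Suppose that $2m\le n^{1/4}$. By Lemma 4, each colour class of $S$ can be served by one route. Serve the remaining tasks by the solution of Theorem 2 with $S$ deleted. This respects the decisions and has value at most $3+\varepsilon$, so the node is not a leaf. Every consistent leaf therefore lies below more than $n^{1/4}/2$ splits, and the bound follows. □

### 6.3 Narrow windows

Our windows are much wider than the service durations. The following simple observation shows that this is necessary.

**Proposition 1.** Suppose that an instance is feasible and that $b_i-a_i\le\kappa\sigma$ for all tasks, where $\kappa$ is an integer and $\sigma$ is the least service duration. Then $z_{IP}\le(\kappa+1)z_{SP}$.

**Proof.** We may assume $a_i\ge e_{0i}$. Write $i\prec j$ if $a_i+d_{ij}\le a_j$. This is a strict partial order whose chains are routes.

If a path makes at least $\kappa$ visits between a visit to $i$ and a later visit to $j$, then

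$$a_j\ge T_j-\kappa\sigma\ge T_i+d_{ij}\ge a_i+d_{ij}.$$

A path therefore makes at most $\kappa+1$ visits to an antichain. Summing the constraints over the antichain shows that its size is at most $(\kappa+1)z_{SP}$. By Dilworth's theorem, the tasks can be partitioned into as many chains as there are elements in a largest antichain. □

Table 1 : Summary of the results for fleet size ($\varepsilon$ and $q$ fixed)

| Lower bound used | Its value | Vehicles required |
|---|---|---|
| SPPTW or elementary routes | $\le1+\varepsilon$ | can be $\Omega(\sqrt{\log\log n})$ |
| elementary routes and all $q$-task cuts | $\le4$ | can be arbitrarily large |
| Ryan–Foster tree with fewer than $2^{n^{1/4}/2}$ leaves | $\le3+\varepsilon$ | can be $\Omega(\sqrt{\log\log n})$ |
| SPPTW, windows of width at most $\kappa\sigma$ | $z_{SP}$ | at most $(\kappa+1)z_{SP}$ |

## 7. CONCLUSION

The column generation bound for routing with time windows has no constant worst-case guarantee in the Euclidean plane, for fleet size or for distance. Since the result holds for elementary routes, no better treatment of cycles in the shortest path algorithm can remove the gap. The good behaviour seen in practice must come from other features of the data, such as a limited ratio of window width to service duration.

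The instances are extremely large, and the result does not predict the gap on problems of usual size. The exact worst-case order remains open between $\sqrt{\log\log n}$ and $\log n$. Our argument also leaves open whether the planar problem can be approximated within a constant factor by other means.
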